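\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Exploit}{\mathsf{Exploit}}
\newcommand{\prof}{\vec\sigma}

\title{An Elementary Convergence Proof\\ for Finite-Horizon Nash-Q Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Adalat, Hamel-De le Court and Belardinelli on tabular Nash-Q learning in finite-horizon general-sum stochastic games. It states that, if the selected equilibrium value is continuous at the limiting stage games, then Q-values and payoffs converge almost surely and exploitability tends to zero. The original proof draws on a general stochastic approximation theorem, the one-stage deviation principle and the theory of Markov decision processes, and ends with an analysis of limit points of the learned profiles. We derive the full theorem from two telescoping sums, both established from first principles. The first handles sampling noise and bootstrapping bias together, and needs no martingale convergence theorem. The second yields subgame perfection, convergence of payoffs and an explicit bound on exploitability at every iteration.
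\end{abstract}

\noindent\textbf{Keywords:} Multi-agent Reinforcement Learning, Nash-Q Learning, Stochastic Approximation, Exploitability

\section{Introduction}\label{sec:intro}

\emph{Equilibrium learning} asks whether self-interested agents can reach a stable joint strategy from sampled experience alone. In \emph{general-sum stochastic games}, a classical method is \emph{Nash-Q learning}~\cite{hu}, which regards the Q-values at each state as a one-shot game and backs up the payoffs of one of its equilibria. This backup is not a contraction in general, and it can be discontinuous when there are several equilibria to choose from.

Adalat, Hamel-De le Court and Belardinelli~\cite{adalat} use Nash-Q for \emph{rational synthesis}, where each agent has a probabilistic temporal objective on finite traces. Their main convergence theorem~\cite[Section~3.4]{adalat} shows that, over a finite horizon, a local continuity condition on the selected values suffices. The learned strategies may keep switching between equilibria, yet their payoffs converge and the incentive to deviate disappears. We give a simpler proof of this theorem, with no added hypothesis.

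\paragraph{Contributions.}
(i) We prove the required stochastic approximation lemma from one quadratic inequality, summed once in expectation and once along the sample path. The only probabilistic tools are the tower property and monotone convergence.
(ii) We replace three separate game-theoretic arguments of~\cite{adalat} by one Bellman-residual estimate of a standard kind, which we also prove.
(iii) We obtain the conclusions from every reachable state, together with an exploitability bound that holds at each iteration.

Section~\ref{sec:convergence} states the results and compares the two proofs. Appendix~\ref{app:details} contains complete proofs, none of which relies on a cited result.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Finite-Horizon Stochastic Games.}
A game with $n$ agents and horizon $H$ has a finite set $X$ of \emph{states}, each carrying a time in $\{0,\dots,H\}$, and an initial state $x_0$. Some states, including all those of time $H$, are \emph{terminal} and pay a vector $R(x)\in[0,1]^n$. At a non-terminal state $x$, agent $i$ has a finite non-empty action set $d^i(x)$. A joint action $\bm a\in d(x)=\prod_i d^i(x)$ leads to a state whose time is greater by one, drawn from $P(\cdot\mid x,\bm a)$. We write
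\[
PV(x,\bm a)=\sum_y P(y\mid x,\bm a)\,V(y).
\]
A state $y$ is a \emph{successor} of $x$ if $P(y\mid x,\bm a)>0$ for some $\bm a$. A set of states is \emph{closed} if it contains all successors of its members. The \emph{reachable} states form the smallest closed set containing $x_0$.

A \emph{strategy} maps each history to a distribution over legal actions, and is \emph{Markov} if it depends only on the last state. Agents randomise independently. For a profile $\prof=(\sigma_1,\dots,\sigma_n)$, let $u_i(x,\prof)$ be the expected terminal payoff of agent $i$ when play starts at $x$.

\begin{definition}[Exploitability]\label{def:exploit}
The \emph{exploitability} of $\prof$ at $x$ is
\[
\Exploit(x,\prof)=\max_i\,\sup_{\sigma_i'}\big[u_i(x,(\sigma_i',\sigma_{-i}))-u_i(x,\prof)\big],
\]
where $\sigma_i'$ ranges over all strategies of agent $i$. We call $\prof$ an \emph{$\varepsilon$-Nash equilibrium} if $\Exploit(x_0,\prof)\le\varepsilon$.
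\end{definition}

The subgame following a history is the game started at its last state. A Markov profile is therefore a \emph{subgame-perfect Nash equilibrium} (SPNE) whenever its exploitability is zero at every state.

\paragraph{Temporal Objectives.}
The product game of~\cite{adalat} is an instance of this model. Its states are triples $(s,\bm m,t)$ made of an environment state, the states of deterministic automata recognising the agents' temporal formulas, and the time. The payoff $R_i$ is the indicator that automaton $i$ accepts, or that it rejects if agent $i$ wants its formula to be unlikely. Since $\bm m$ and $t$ are functions of the environment history, histories of the environment and of the product correspond one-to-one and have equal probabilities. The utility written $u_i(s_0,\prof)$ in~\cite{adalat}, namely the probability that the formula holds (respectively, fails), is thus our $u_i(x_0,\prof)$. Allowing only Markov deviations cannot increase exploitability, so our results cover that convention too.

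\paragraph{Nash-Q Learning.}
A \emph{stage game} at a non-terminal state $x$ is a map $g:d(x)\to[0,1]^n$. A \emph{table} $Q$ on a closed set $C$ assigns a stage game $Q(x)=Q(x,\cdot)$ to each non-terminal $x\in C$.

\begin{definition}[Selector, Induced Profile and Induced Values]\label{def:selector}
A \emph{selector} chooses a mixed Nash equilibrium $\Sel_x(g)$ of every stage game $g$ at every non-terminal $x$. Its expected payoff vector is denoted $\Val_x(g)$. A table $Q$ \emph{induces} the Markov profile $\prof(x)=\Sel_x(Q(x))$ and the values
\[
V(x)=\begin{cases}R(x)&\text{if $x$ is terminal},\\ \Val_x(Q(x))&\text{otherwise.}\end{cases}
\]
\end{definition}

We fix a selector throughout. Working down from time $H$, there is exactly one table $Q^{\Sel}$ on $X$ whose induced values $V^{\Sel}$ satisfy
\begin{equation}\label{eq:bellman}
Q^{\Sel}=PV^{\Sel}.
\end{equation}
Its induced profile is denoted $\prof_{\Sel}$.

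Nash-Q maintains an estimate $Q^k$, with induced values $V^k$ and profile $\prof_k$. At iteration $k$ it picks a pair $(x,\bm a)$ and a step size $\alpha_k(x,\bm a)$, observes a successor $x_k'$, and sets
\[
Q^{k+1}(x,\bm a)=(1-\alpha_k(x,\bm a))\,Q^k(x,\bm a)+\alpha_k(x,\bm a)\,V^k(x_k').
\]
Every other pair has step size $0$ and keeps its entry. The $\sigma$-algebra $\F_k$ records the past, including $Q^0$, up to the moment just before $x_k'$ is drawn.

\section{Convergence Guarantees}\label{sec:convergence}

We first show that a running average converges whenever the conditional means of its inputs do (Lemma~\ref{lem:average}). We then show that a table which nearly solves~\eqref{eq:bellman} induces a near-equilibrium (Lemma~\ref{lem:residual}). Together these give the convergence theorem (Theorem~\ref{thm:main}).

\subsection{Averaging with Vanishing Bias}

Each coordinate of a Nash-Q entry is a running average of targets. These are noisy because successors are sampled, and biased because the values of the successors are still being learned.

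\begin{restatable}[Averaging with Vanishing Bias]{lemma}{averagelem}\label{lem:average}
Let $(\F_k)$ be a filtration and $q\in[0,1]$. Let $z_k,\alpha_k,Y_k$ be random variables in $[0,1]$ such that $z_k$ and $\alpha_k$ are $\F_k$-measurable and
\[
z_{k+1}=(1-\alpha_k)z_k+\alpha_kY_k .
\]
Suppose that, almost surely, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$ and $\mu_k:=\E[Y_k\mid\F_k]\to q$. Then $z_k\to q$ almost surely.
\end{restatable}

Appendix~\ref{app:average} gives the proof, which tracks the excess $h_k$ of $z_k$ over $q+2\varepsilon$. Eventually $\mu_k\le q+\varepsilon$, and from then on $z_k$ exceeds $\mu_k$ by at least $\varepsilon$ whenever $h_k>0$. This margin does two jobs. It absorbs the bias, and it makes the expected decrease of $h_k^2$ proportional to $\alpha_kh_k$, so that $\sum_k\alpha_kh_k<\infty$. Up to the summable term $\alpha_k^2$, the \emph{worst-case} increase of $h_k^2$ is also proportional to $\alpha_kh_k$. Convergence therefore follows path by path.

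\subsection{From Residuals to Equilibria}

\begin{definition}[Residual]\label{def:residual}
Let $Q$ be a table on a closed set $C$, with induced values $V$. Its \emph{residual} is the least $\delta\ge0$ such that $\|Q(x,\bm a)-PV(x,\bm a)\|_\infty\le\delta$ for all non-terminal $x\in C$ and all $\bm a\in d(x)$.
\end{definition}

\begin{restatable}[Residual Bound]{lemma}{residuallem}\label{lem:residual}
Let $Q$ be a table on a closed set $C$, with induced values $V$, induced profile $\prof$ and residual $\delta$. For every $x\in C$ and every agent $i$,
\[
|u_i(x,\prof)-V_i(x)|\le H\delta
\qquad\text{and}\qquad
\Exploit(x,\prof)\le 2H\delta .
\]
\end{restatable}

Appendix~\ref{app:residual} gives the proof. Lemma~\ref{lem:residual} compares a profile only with the table that induces it. When we apply it to Nash-Q, it is therefore irrelevant whether the profiles $\prof_k$ converge, or what their limit points are.

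\subsection{Convergence of Nash-Q}

\begin{restatable}[Convergence of Nash-Q~\cite{adalat}]{theorem}{mainthm}\label{thm:main}
Assume the following for every reachable non-terminal $x$ and every $\bm a\in d(x)$:
\begin{enumerate}
\item[(i)] $Q^0(x,\bm a)\in[0,1]^n$;
\item[(ii)] almost surely, $\alpha_k(x,\bm a)\in[0,1]$ for all $k$, $\sum_k\alpha_k(x,\bm a)=\infty$ and $\sum_k\alpha_k(x,\bm a)^2<\infty$;
\item[(iii)] $\Sel_x$ is Borel measurable, the pair and step sizes of iteration $k$ are $\F_k$-measurable, and, when that pair is $(x,\bm a)$, the law of $x_k'$ given $\F_k$ is $P(\cdot\mid x,\bm a)$;
\item[(iv)] $\Val_x$ is continuous at $Q^{\Sel}(x)$.
\end{enumerate}
Then $\prof_{\Sel}$ is a Markov SPNE, and almost surely:
\begin{enumerate}
\item[(a)] $Q^k(x)\to Q^{\Sel}(x)$ at every reachable non-terminal $x$;
\item[(b)] $u_i(x,\prof_k)\to u_i(x,\prof_{\Sel})$ and $\Exploit(x,\prof_k)\to0$ for every reachable $x$ and agent $i$, so that for each $\varepsilon>0$ all but finitely many $\prof_k$ are $\varepsilon$-Nash equilibria;
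\item[(c)] $\prof_k(x)\to\prof_{\Sel}(x)$ at every reachable non-terminal $x$ such that $\Sel_x$ is continuous at $Q^{\Sel}(x)$.
\end{enumerate}
Moreover, (iv) is automatic at $x$ if $\Sel_x$ is continuous at $Q^{\Sel}(x)$, or if the Nash equilibria of $Q^{\Sel}(x)$ share one payoff vector.
\end{restatable}

Appendix~\ref{app:main} gives the proof. Taking the product game of Section~\ref{sec:prelims}, and $x=x_0$ in~(b), recovers every assertion of the theorem in~\cite{adalat}. The proof also shows that $\Exploit(x,\prof_k)\le2H\delta_k$ at every iteration and every reachable $x$, where $\delta_k$ is the residual of $Q^k$ on the reachable states. Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.21\textwidth}p{0.49\textwidth}p{0.22\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{Proof in~\cite{adalat}} & \textbf{Present proof}\\
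\midrule
Subgame perfection & Backward induction and the one-stage deviation principle (cited) & Lemma~\ref{lem:residual} with $\delta=0$\\
Convergence of one entry & Stochastic approximation lemma of~\cite{singh} (cited) & Lemma~\ref{lem:average}\\
Continuity of exploitability & Polynomial payoffs and optimality of deterministic Markov policies (cited) & Not needed\\
Payoffs and exploitability & Convergent subsequences of profiles, and a further backward induction for their limits & Lemma~\ref{lem:residual} with $\delta_k\to0$\\
\bottomrule
\end{tabular}
\caption{The steps in which the two proofs of Theorem~\ref{thm:main} differ.}
\label{tab:compare}
\end{table}

\section{Related Work}\label{sec:related}

Hu and Wellman~\cite{hu} analyse Nash-Q in discounted games, but require every stage game met during learning to have a global optimum or a saddle point. Theorem~\ref{thm:main} is due to Adalat et al.~\cite{adalat}, whose proof is the only earlier one known to us. We keep two parts of it: the backward induction that passes convergence from successors to predecessors, and the short check of the sufficient conditions for~(iv).

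The statement of Lemma~\ref{lem:average} is classical. It is a special case of Lemma~1 of Singh et al.~\cite{singh}, which extends a theorem of Jaakkola et al.~\cite{jaakkola} that in turn builds on Dvoretzky~\cite{dvoretzky}. Belomestny et al.~\cite{belomestny} give a recent proof of a lemma of this type, using the martingale convergence theorem followed by estimates on weighted martingale tails. Regehr and Ayoub~\cite{regehr} give an elementary analysis of single-agent Q-learning, although they take the Robbins--Monro theorem as given. Our proof uses none of these results, but exploits the fact that the iterates are scalar and bounded.

Its ingredients have precedents. Quadratic drift inequalities and localisation by stopping are standard in the approach of Robbins and Siegmund~\cite{robbins}, which concludes through supermartingale convergence. Bottou~\cite{bottou} uses a Lyapunov function that is flat on a ball to show that iterates stay bounded. Alber et al.~\cite{alber} deduce convergence of a sequence from weighted summability and small increments, and Mairal~\cite{mairal} and Orabona~\cite{orabona} apply this idea path by path in stochastic optimisation. This last technique is the closest to ours. What we add is the choice of margin, through which one inequality removes the bias, gives the summability and bounds the increments.

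Lemma~\ref{lem:residual} is a finite-horizon, supremum-norm form of a known estimate. P\'erolat et al.~\cite[Theorem~1]{perolat} bound the gain from deviating by Bellman residuals in discounted general-sum games, and the telescoping is that of the performance difference lemma of Kakade and Langford~\cite{kakade}. Our observation is that this one estimate does the work of three of the steps in Table~\ref{tab:compare}.

\section{Conclusions and Future Work}\label{sec:conclusion}

Convergence of finite-horizon Nash-Q follows from one telescoping sum over learning iterations and one over the steps of an episode. Condition~(iv) is used at a single point, to pass from the convergence of $Q^k(x)$ to that of $V^k(x)$. Future work could look for rates. By Lemma~\ref{lem:residual}, any rate for the residual transfers to exploitability, and a modulus of continuity for $\Val_x$ would be a natural hypothesis under which to seek one.

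\appendix

\section{Technical Details}\label{app:details}

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}
\averagelem*

\begin{proof}
Fix $\varepsilon>0$ and put $h_k=\max\{0,\,z_k-q-2\varepsilon\}\in[0,1]$. We have $h_{k+1}\le|h_k+\alpha_k(Y_k-z_k)|$ and $|Y_k-z_k|\le1$, so
\begin{equation}\label{eq:key}
h_{k+1}^2\le h_k^2+2\alpha_kh_k(Y_k-z_k)+\alpha_k^2 .
\end{equation}

\emph{Summing in expectation.} Fix $m$. For $k\ge m$, let $I_k$ be the indicator of the event
\[
\mu_m,\dots,\mu_k\le q+\varepsilon\quad\text{and}\quad\alpha_m^2+\dots+\alpha_k^2\le1 .
\]
Then $I_k$ is $\F_k$-measurable, $I_{k+1}\le I_k$, and $\sum_{k\ge m}I_k\alpha_k^2\le1$. Multiply~\eqref{eq:key} by $I_k$ and take expectations. The tower property replaces $Y_k$ by $\mu_k$, and $\mu_k-z_k\le-\varepsilon$ whenever $I_kh_k>0$. Hence
\[
2\varepsilon\,\E[I_k\alpha_kh_k]\le\E[I_kh_k^2]-\E[I_{k+1}h_{k+1}^2]+\E[I_k\alpha_k^2].
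\]
Summing over $k\ge m$ gives $\E\sum_{k\ge m}I_k\alpha_kh_k\le1/\varepsilon$. So, almost surely, this series is finite for every choice of $m$. By hypothesis, almost every outcome admits an $m$ for which $I_k=1$ for all $k\ge m$. Therefore $\sum_k\alpha_kh_k<\infty$ almost surely.

\emph{Summing along the path.} As $\sum_k\alpha_k=\infty$, it follows that $\liminf_kh_k=0$ almost surely. Summing~\eqref{eq:key} from index $k$ onwards, with $Y_j-z_j\le1$, gives
\[
\limsup_{\ell\to\infty}h_\ell^2\le h_k^2+\sum_{j\ge k}\big(2\alpha_jh_j+\alpha_j^2\big).
\]
The last term is the tail of a convergent series, so the right-hand side has lower limit $0$ as $k\to\infty$. Thus $h_k\to0$, that is, $\limsup_kz_k\le q+2\varepsilon$ almost surely.

Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives $\limsup_kz_k\le q$ almost surely. The same argument applied to $1-z_k$, $1-Y_k$ and $1-q$ gives $\liminf_kz_k\ge q$.
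\end{proof}

\subsection{Proof of Lemma~\ref{lem:residual}}\label{app:residual}
\residuallem*

\begin{proof}
Let agent $i$ use an arbitrary strategy $\sigma_i'$ against $\sigma_{-i}$. The resulting play $y_0\bm a_0y_1\cdots y_T$ from $y_0=x$ stays in $C$ and terminates after $T\le H$ steps. Write $\E_t$ for expectation given the play up to $y_t$. On the event $t<T$, the other agents play their parts of a Nash equilibrium of $Q(y_t)$ whose payoff vector is $V(y_t)$, so
\[
\E_t[V_i(y_{t+1})]=\E_t[PV_i(y_t,\bm a_t)]\le\E_t[Q_i(y_t,\bm a_t)]+\delta\le V_i(y_t)+\delta .
\]
Since $V_i(y_T)=R_i(y_T)$, telescoping yields
\[
u_i(x,(\sigma_i',\sigma_{-i}))-V_i(x)=\sum_{t=0}^{H-1}\E\Big[\mathbf 1[t<T]\big(V_i(y_{t+1})-V_i(y_t)\big)\Big]\le H\delta .
\]
If $\sigma_i'=\sigma_i$, then $\E_t[Q_i(y_t,\bm a_t)]=V_i(y_t)$, and hence $\E_t[V_i(y_{t+1})]\ge V_i(y_t)-\delta$. The same sum then gives $u_i(x,\prof)-V_i(x)\ge-H\delta$. Both claims follow from these two bounds.
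\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\mainthm*

\begin{proof}
\emph{Subgame perfection.} By~\eqref{eq:bellman}, $Q^{\Sel}$ has residual $0$ on $X$. Lemma~\ref{lem:residual} gives $\Exploit(x,\prof_{\Sel})=0$ and $u_i(x,\prof_{\Sel})=V_i^{\Sel}(x)$ at every state $x$.

\emph{Q-values and strategies.} Updates at reachable states involve only reachable states. By (i)--(iii) and induction on $k$, the entries of $Q^k$ and $V^k$ at these states lie in $[0,1]^n$ and are $\F_k$-measurable. We show by backward induction on time that $V^k(x)\to V^{\Sel}(x)$ almost surely at each reachable $x$. If $x$ is terminal, both sides equal $R(x)$. Otherwise, fix $\bm a\in d(x)$ and an agent $i$, and set $\alpha_k=\alpha_k(x,\bm a)$ and
\[
z_k=Q_i^k(x,\bm a),\qquad q=Q_i^{\Sel}(x,\bm a),\qquad
Y_k=\begin{cases}V_i^k(x_k')&\text{if iteration $k$ picks }(x,\bm a),\\ q&\text{otherwise.}\end{cases}
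\]
By~(iii), $\E[Y_k\mid\F_k]$ equals $PV_i^k(x,\bm a)$ in the first case and $q$ in the second. By the induction hypothesis and~\eqref{eq:bellman}, it tends to $q$ almost surely. Lemma~\ref{lem:average} now gives $Q^k(x)\to Q^{\Sel}(x)$, and~(iv) gives $V^k(x)\to V^{\Sel}(x)$. As there are finitely many states, this proves~(a). Claim~(c) follows because $\prof_k(x)=\Sel_x(Q^k(x))$.

\emph{Payoffs and exploitability.} On the reachable states, $Q^k-PV^k\to Q^{\Sel}-PV^{\Sel}=0$ almost surely, so the residual $\delta_k$ of $Q^k$ on this closed set tends to $0$. For reachable $x$, Lemma~\ref{lem:residual} gives
\[
\Exploit(x,\prof_k)\le2H\delta_k\qquad\text{and}\qquad|u_i(x,\prof_k)-V_i^k(x)|\le H\delta_k .
\]
Since $V_i^k(x)\to V_i^{\Sel}(x)=u_i(x,\prof_{\Sel})$, this proves~(b).

\emph{Criteria for (iv).} Expected payoffs are jointly continuous in the stage game and the mixed profile. This settles the case in which $\Sel_x$ is continuous at $g=Q^{\Sel}(x)$. Suppose instead that the equilibria of $g$ share one payoff vector, and let $g_j\to g$. Any subsequence of $\Sel_x(g_j)$ has a convergent subsequence. Its limit inherits the equilibrium inequalities for $g$, and so has payoff vector $\Val_x(g)$. Hence $\Val_x(g_j)\to\Val_x(g)$.
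\end{proof}

\end{document}
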